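# Plug-in False Discovery Rate Procedures under Correlation: Limit Laws and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

### Abstract

A plug-in procedure runs the Benjamini–Hochberg procedure at the target level divided by an estimate of the fraction of true null hypotheses. For $m$ independent tests and a kernel estimate with bandwidth $h$, Neuvial (2010) proved that its False Discovery Proportion (FDP) is asymptotically normal at rate $(mh)^{-1/2}$. We remove the independence assumption. The test statistics follow a Gaussian copula, or are two-sided Student statistics computed from correlated Gaussian samples. No stationarity, sparsity, factor structure or invertibility is required of the correlation matrix.

We exhibit an explicit index $\Delta_m$ of this matrix. If $\Delta_m\to0$, the central limit theorem holds with the same centering, rate and variance as under independence. Beyond this threshold, when correlation is weak and highly correlated pairs are negligible, the rate is $\sqrt{(1+\Delta_m)/(mh)}$ and we identify all limit laws, which need not be Gaussian. In that setting, and under a non-degeneracy condition, this rate is exact and $\Delta_m\to0$ is also necessary for the limit law of the independent case.

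**Keywords:** Multiple testing, False Discovery Proportion, plug-in procedures, kernel estimators, correlation, proportion of true null hypotheses.

### Contents

1. Introduction
2. Background and notation
3. Estimation of $\pi_0$
4. Convergence rate of plug-in procedures

Appendix: proofs

## 1. Introduction

Studies in genomics and brain imaging routinely test thousands of hypotheses, and report the list selected by the BH95 procedure of Benjamini and Hochberg (1995). Power can be gained by estimating the fraction $\pi_0$ of true null hypotheses from the $p$-values near 1 and raising the level accordingly. The fluctuations of the resulting FDP are well understood for independent tests. Genes and voxels, however, are correlated, usually according to no known pattern. This raises three problems:

1. a **robustness problem**: for which correlation matrices does the limit law of the independent case persist?
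2. a **distribution problem**: what replaces it when it does not?
3. a **rate problem**: how fast does the FDP then converge?

### 1.1 Independence and correlation in earlier work

**Plug-in procedures.** Our starting point is Theorem 21 and Corollary 22 of Neuvial (2010), published in revised form as Neuvial (2013). They give a central limit theorem for the FDP of independent tests, at the non-parametric rate of the estimator. Storey et al. (2004) allow weak dependence for a fixed bandwidth, and obtain asymptotic control rather than a limit law. Gao (2023) and Gao and Roquain (2026) control the expected FDP in finite samples with data-driven bandwidths, for independent or conformal $p$-values.

**The FDP under correlation.** Efron (2010) and Schwartzman and Lin (2011) compute variances by Hermite expansions, a device we also use. The closest limit theorem is that of Delattre and Roquain (2016), which extends their work on equi-correlation (2011) to unstructured matrices. It concerns the non-adaptive BH95 procedure and one-sided Gaussian tests. It also assumes that the second-order term of the expansion is negligible, which excludes, for instance, tridiagonal matrices with a fixed non-zero correlation. Other results on the BH95 procedure assume short-range dependence (Wu, 2008) or a factor model (Kluger and Owen, 2021; Sun, 2026).

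**Kernel estimators under dependence.** For stationary sequences with long memory, small bandwidths are known to restore the limit of the independent case (Ho, 1996; Wu and Mielniczuk, 2002). In regression, Csörgő and Mielniczuk (1999) obtain a convolution at the borderline bandwidth. The usual explanation is that observations falling in the same small window tend to be far apart in time (Claeskens and Hall, 2002). The central limit theorem of Bardet and Surgailis (2013) for non-stationary Gaussian arrays still requires correlations to decay along an ordering of the indices.

### 1.2 Correlation and the FDP of plug-in procedures

We address the three problems without any ordering of the tests. The answer is simplest for two-sided Gaussian or Student tests with $\pi_0\ge1/3$ and correlations $\rho_{ij}$, $i\ne j$, bounded away from $\pm1$. Let
$$\gamma_q=m^{-2}\sum_{i,j}\rho_{ij}^q\ \ge 0,$$
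and assume that $\gamma_2\to0$. This assumption is needed even for the empirical distribution of the noise to be consistent (Delattre and Roquain, 2016, Section 2). Then the exact rate of the FDP is
$$\Big(\frac1{mh}+\gamma_1+\gamma_2\Big)^{1/2},$$
and the limit law of the independent case holds **if and only if** $\gamma_1+\gamma_2=o(1/(mh))$. We also treat one-sided tests and general marginal distributions. To our knowledge, the underlying central limit theorem for kernel estimators is itself new for unstructured matrices.

The proof embeds the Gaussian vector in a Brownian motion and studies a quadratic variation, as Nualart and Peccati (2005) and Eldan (2015) do for other problems. The new step is a lower bound on this quadratic variation that involves only pairs of tests (Lemma 14). It turns a computation of variance into a central limit theorem.

**Organization of the paper.** The models and the index $\Delta_m$ are defined in Section 2. Section 3 studies the estimator of $\pi_0$. Section 4 contains the main results, Theorems 6 and 9, and examples. All proofs are in the Appendix.

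## 2. Background and notation

### 2.1 Model

**Testing one hypothesis.** A test statistic has distribution function $F_0$ under the null hypothesis and $F_1$ under the alternative. Both are continuous and strictly increasing on $\mathbb R$. For two-sided tests, $F_0$ is symmetric. We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density.

**Testing several hypotheses.** The labels $Y_1,\dots,Y_m\in\{0,1\}$ are independent, with $\mathbb P(Y_i=0)=\pi_0\in(0,1)$. Hypothesis $i$ is a true null when $Y_i=0$. Let $\Gamma=(\rho_{ij})$ be any $m\times m$ correlation matrix, depending on $m$ in any way. Let $Z,U^1,\dots,U^d$ be independent $\mathcal N(0,\Gamma)$ vectors, independent of $Y$, with $d$ fixed. Put $U_i=(U_i^1,\dots,U_i^d)$ and $W_i=(Z_i,U_i)$. We consider three models.

1. **One-sided copula model:** $d=0$, $X_i=F_{Y_i}^{-1}(\Phi(Z_i))$ and $P_i=1-F_0(X_i)$.
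2. **Two-sided copula model:** the same $X_i$, with $P_i=2(1-F_0(|X_i|))$.
3. **Two-sided Student model:** $d\ge1$, $X_i=\sqrt d\,(Z_i+\theta Y_i)/|U_i|$ with $\theta\neq0$, and $P_i=2(1-F_0(|X_i|))$. Here $F_0$ and $F_1$ are the central and non-central Student distributions.

For $\Gamma=I$ these are the mixture models of Neuvial (2010). The copula models contain the Gaussian location model $X_i=\theta Y_i+Z_i$. The third model gives the joint law of $t$-statistics when the samples are Gaussian with correlation $\Gamma$ across variables.

**Settings.** Each $P_i$ has distribution function $G(t)=\pi_0t+(1-\pi_0)G_1(t)$. The following condition on $G$ and on the target level $\alpha$ is assumed throughout.

**Condition 1 (Concavity and sub-criticality)** *$G_1$ is concave, and $\bar\pi_0\alpha^*<\alpha<\bar\pi_0$. Here $g$ is the density of $G$, $\bar\pi_0=g(1^-)$ and $\alpha^*=\lim_{t\to0}t/G(t)$.*

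The two inequalities say that the limiting rejection threshold is neither 0 nor 1.

### 2.2 Plug-in procedures

Let $\widehat{\mathbb G}(t)=m^{-1}\sum_i\mathbf 1\{P_i\le t\}$ and $\hat\nu(t)=m^{-1}\sum_i\mathbf 1\{Y_i=0,P_i\le t\}$. The plug-in procedure based on $\hat\pi_0$ has threshold and FDP
$$\hat\tau=\sup\{t\in[0,1]:\widehat{\mathbb G}(t)\ge\hat\pi_0t/\alpha\},\qquad \mathrm{FDP}=\hat\nu(\hat\tau)/\widehat{\mathbb G}(\hat\tau),$$
with $0/0=0$. Except in Section 4.1, we use the kernel estimator
$$\hat\pi_0=\frac1N\sum_{i=1}^m\Psi_i,\qquad \Psi_i=K\Big(\frac{1-P_i}{h}\Big),\qquad N=mh,$$
where $h=h_m\to0$ and $N\to\infty$. The kernel $K$ has bounded variation, vanishes outside $[0,1]$ and has integral 1. It may take negative values, so it may be of any order. The choice $K=\mathbf 1_{[0,1]}$ gives the estimator of Storey (2002).

Put $\pi_m=\mathbb E\hat\pi_0=\int_0^1K(x)g(1-hx)\,dx$, which tends to $\bar\pi_0$. Let $\tau_m$ and $\tau^*$ be the positive solutions of $G(t)=\pi_mt/\alpha$ and $G(t)=\bar\pi_0t/\alpha$, and set
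$$\alpha_m=\frac{\pi_0\alpha}{\pi_m},\qquad \alpha_\infty=\frac{\pi_0\alpha}{\bar\pi_0},\qquad v=\bar\pi_0\|K\|_2^2,\qquad \sigma^2=\frac{\pi_0^2\alpha^2\|K\|_2^2}{\bar\pi_0^3}.$$
The limit law of the independent case is
$$\sqrt{mh}\,(\mathrm{FDP}-\alpha_m)\rightsquigarrow\mathcal N(0,\sigma^2).\tag{1}$$
Corollary 22 of Neuvial (2010) is (1) for $\Gamma=I$, written with $\|K\|_2=1$. Its smoothness and bandwidth assumptions give $\sqrt N(\pi_m-\bar\pi_0)\to0$, so that $\alpha_m$ can be replaced by $\alpha_\infty$. Under those assumptions the same replacement can be made below.

### 2.3 Strength of the correlation

For $r\in[0,1]$, define
$$
\begin{array}{lll}
\text{two-sided models:}&\Lambda=1,&\kappa(r)=\min\{(1-r^2)^{-1/2},\,1/h\};\\[2pt]
\text{one-sided model:}&\Lambda=\ln(1/h),&\kappa(r)=h^{-2r/(1+r)}.
\end{array}
$$
In both cases $\kappa$ is non-decreasing, from $1$ to $1/h$. Up to a constant, it bounds the factor by which a correlation $r$ increases the probability that two $p$-values both exceed $1-h$.

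**Definition 1 (Correlation index)**
$$\Delta_m=\frac hm\Big[\Lambda\sum_{i,j}\rho_{ij}+\sum_{i\ne j}\min(1,\Lambda^2\rho_{ij}^2)\,\kappa(|\rho_{ij}|)\Big],\qquad \varepsilon_m=\sqrt{\frac{1+\Delta_m}{N}}.$$

Under independence, $\Delta_m=h\Lambda\to0$. In general, for large $m$,
$$\gamma_1+\gamma_2\le(\Delta_m+h)/N.\tag{2}$$

**Condition 2 (Highly correlated pairs are negligible)** *There is a constant $a>0$, with $a<1$ in the two-sided models, such that*
$$\Delta_m(a):=\frac hm\sum_{i\ne j:\ \Lambda|\rho_{ij}|>a}\kappa(|\rho_{ij}|)=o(1+\Delta_m).$$

This condition is automatic when $\Delta_m\to0$, because $\Delta_m(1/2)\le4\Delta_m$. In the two-sided models it also holds whenever $\max_{i\ne j}|\rho_{ij}|$ is bounded away from 1. In that case $\varepsilon_m^2\asymp1/N+\gamma_1+\gamma_2$, and since $\gamma_1\le\sqrt{\gamma_2}$, we have $\varepsilon_m\to0$ if and only if $\gamma_2\to0$.

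## 3. Estimation of $\pi_0$

The index $\Delta_m$ bounds the contribution of correlation to the variance of the estimator.

**Proposition 2 (Variance)** *For any sequence of correlation matrices, $N\operatorname{Var}\hat\pi_0=v+o(1)+O(\Delta_m)$.*

Second moments do not determine a limit law. To obtain one, we separate the fluctuations that occur at the scale of the window $[1-h,1]$. On the $Z$ axis this scale is
$$\ell=h\ \text{ (two-sided models)},\qquad \ell=1/z\ \text{ with } z=\Phi^{-1}(1-h)\ \text{ (one-sided model)}.$$
Write $Z=\sqrt{1-\ell}\,Z'+\sqrt\ell\,Z''$, where $Z',Z''$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of $(Y,U)$. Let $\mathbb E'$ denote conditional expectation given $(Y,U,Z')$, and put
$$L_m=\sqrt N\,(\hat\pi_0-\mathbb E'\hat\pi_0).$$

**Proposition 3 (Conditional central limit theorem)** *Assume that Condition 2 holds and that $\Delta_m$ is bounded. Then for each $x\in\mathbb R$,*
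$$\mathbb E'\big[e^{\mathrm ixL_m}\big]\to e^{-vx^2/2}\quad\text{in probability}.$$

The conditioning does not make the tests independent, since $Z''$ has the same correlation matrix as $Z$.

**Corollary 4 (Asymptotic normality of $\hat\pi_0$)** *If $\Delta_m\to0$, then $\sqrt N(\hat\pi_0-\pi_m)\rightsquigarrow\mathcal N(0,v)$.*

## 4. Convergence rate of plug-in procedures

### 4.1 Generic estimators

In this subsection $\hat\pi_0$ is any estimator and $\pi_m$ is any deterministic sequence tending to $\bar\pi_0$. The quantities $\tau_m$ and $\alpha_m$ are defined from $\pi_m$ as before.

**Proposition 5 (Expansion of the FDP)** *Let $u_m\to0$. If $\hat\pi_0-\pi_m=O_P(u_m)$ and $\gamma_1+\gamma_2=O(u_m^2)$, then*
$$\mathrm{FDP}-\alpha_m=\alpha_m\Big(\frac{\hat\nu(\tau_m)}{\pi_0\tau_m}-\frac{\hat\pi_0}{\pi_m}\Big)+o_P(u_m).$$
*If moreover $\gamma_1+\gamma_2=o(u_m^2)$, the first ratio in the parentheses may be replaced by 1.*

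Taking $u_m=(mh_m)^{-1/2}$ shows that Theorem 21 of Neuvial (2010) holds as soon as $\gamma_1+\gamma_2=o(1/(mh_m))$. Its assumption $h_m=o(1/\ln\ln m)$ is not needed. That theorem takes the limit law of $\hat\pi_0$ as a hypothesis, whereas the results below do not.

### 4.2 Kernel estimators

For a kernel estimator, the parenthesis in Proposition 5 is the average of the centered variables
$$J_i=\frac{\mathbf 1\{Y_i=0,\,P_i\le\tau_m\}}{\pi_0\tau_m}-\frac{\Psi_i}{h\pi_m}.$$
Let $\Pi J_i$ be the $L^2$ projection of $J_i$ on the polynomials in $W_i$ of degree at most $q_m=\lceil\ln\ln(1/h)\rceil$. Its coefficients do not depend on $\Gamma$. Set
$$D_m=\frac1m\sum_{i=1}^m\Pi J_i .$$

**Theorem 6 (Asymptotic FDP under correlation)** *Assume that Condition 2 holds and that $\varepsilon_m\to0$. Then $D_m/\varepsilon_m$ is bounded in $L^2$. Along any subsequence on which $\Delta_m\to\Delta\in[0,\infty]$ and $D_m/\varepsilon_m\rightsquigarrow D$,*
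$$\frac{\mathrm{FDP}-\alpha_m}{\varepsilon_m}\rightsquigarrow\frac{\sigma\,\xi}{\sqrt{1+\Delta}}+\alpha_\infty D,$$
*where $\xi\sim\mathcal N(0,1)$ is independent of $D$. If $\Delta=0$, then $D=0$.*

Every subsequence has a further subsequence of this kind, so the theorem describes all limit laws. Both of its assumptions hold when $\Delta_m\to0$, which gives the following answer to the robustness problem.

**Corollary 7 (Robustness to correlation)** *In each of the three models, (1) holds for every sequence of correlation matrices such that $\Delta_m\to0$.*

### 4.3 Sharpness

To show that $D$ does not vanish beyond the threshold, we study the part $D_m^{(2)}$ of $D_m$ of Hermite degree at most 2. Let $\beta_q=\mathbb E[J_1Z_1^q]$. In the copula models,
$$D_m^{(2)}=\frac{\beta_1}m\sum_iZ_i+\frac{\beta_2}{2m}\sum_i(Z_i^2-1).$$

**Proposition 8 (Leading terms)**

1. *In the one-sided model, $\beta_1\sim\sqrt{2\ln(1/h)}$ and $\beta_2\sim-2\ln(1/h)$.*
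2. *In the two-sided models, with $\zeta=\Phi^{-1}(F_1(0))$ and $\varpi=1-\pi_0/\bar\pi_0$,*
$$\beta_1\to b_1:=-\varpi\zeta,\qquad \beta_2\to b_2:=\mathbb E[Z_1^2\mid Y_1=0,P_1\le\tau^*]-\varpi\zeta^2 .$$
3. *For two-sided Gaussian and Student tests with $\theta\ne0$, we have $b_1b_2\ne0$ for all levels $\alpha$ but at most one. There is no exception if $\pi_0\ge1/3$.*
4. *If $\Delta_m(a)=o(1+\Delta_m)$ for every $a>0$, then $D_m=D_m^{(2)}+o_P(\varepsilon_m)$.*

**Theorem 9 (Exact rate and sharp threshold)** *Assume that Condition 2 holds and that $\varepsilon_m\to0$. In the two-sided models, assume also that $b_1b_2\ne0$. Then:*

1. *the sequence $(\mathrm{FDP}-\alpha_m)/\varepsilon_m$ is tight, and none of its limit laws is a point mass;*
2. *the convergence (1) holds if and only if $\Delta_m\to0$.*

**Remark 10 (Role of Condition 2)** Necessity can fail without Condition 2. In the two-sided copula model with $h=m^{-1/5}$, let $b=\lfloor m^{1/2}h^{-1/4}\rfloor$ coordinates of $Z$ be equal, the others being independent. Then $\Delta_m\asymp h^{-1/2}\to\infty$, while $\gamma_1+\gamma_2=o(1/N)$. The cluster contributes to $\hat\pi_0$ with probability $O(h)$, and its mean contribution is $O(b/m)=o(N^{-1/2})$. Hence $\hat\pi_0$ has the limit law of the independent case, and (1) follows from Proposition 5.

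### 4.4 Illustration

#### 4.4.1 Two-sided problems

Assume that $b_1b_2\ne0$.

**Blocks.** Take independent blocks of size $b=o(m)$, with a fixed correlation $\rho\in(0,1)$ within each block. Then $\Delta_m\asymp bh$, so (1) holds if and only if $bh\to0$. The exact rate is $\sqrt{(b+1/h)/m}$.

**A non-Gaussian limit.** In the copula model, let $m$ be even and $\rho_{ij}=(-1)^{i+j}\rho_m$ for $i\neq j$, with $\sqrt N\rho_m\to\lambda\in(0,\infty)$. Then $\Delta_m\to\lambda^2$. We can write $Z_i=(-1)^i\sqrt{\rho_m}\,\xi'+\sqrt{1-\rho_m}\,\xi_i$ with independent standard Gaussian variables. Up to $O_P(m^{-1/2})$, the average of $Z_i$ is $0$ and that of $Z_i^2-1$ is $\rho_m(\xi'^2-1)$. Theorem 6 and Proposition 8(4) give
$$\sqrt{mh}\,(\mathrm{FDP}-\alpha_m)\rightsquigarrow\sigma\xi+\tfrac12\alpha_\infty b_2\lambda\,(\xi'^2-1),$$
with $\xi$ and $\xi'$ independent.

#### 4.4.2 One-sided problems

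Let $\rho_{ij}=\rho_m\ge0$ for $i\ne j$, with $\rho_m\ln(1/h)\to0$. The quadratic term of $D_m^{(2)}$ has variance $O(\Lambda^2\gamma_2)=o(\varepsilon_m^2)$, and the linear term is exactly Gaussian. Therefore
$$\frac{\mathrm{FDP}-\alpha_m}{\sqrt{\sigma^2/(mh)+2\alpha_\infty^2\,\rho_m\ln(1/h)}}\rightsquigarrow\mathcal N(0,1).$$
For the BH95 procedure, equi-correlation contributes a variance of order $\rho_m$ (Delattre and Roquain, 2011). The plug-in step multiplies this order by $\ln(1/h)$, because $\pi_0$ is estimated from the extreme left tail of the statistics.

#### 4.4.3 Practical implications

If $K\ge0$, as for Storey's estimator, then $\alpha_m\le\alpha$. When $\Delta_m\to0$, Corollary 7 thus gives, for every $x\ge0$,
$$\limsup_m\ \mathbb P\Big(\mathrm{FDP}>\alpha\Big(1+\frac{x\|K\|_2}{\sqrt{mh\,\hat\pi_0}}\Big)\Big)\le1-\Phi(x).$$
This confidence bound requires no estimate of $\Gamma$.

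Our results do not cover strong correlation, where $\varepsilon_m$ does not tend to 0. They also do not cover labels that depend on each other or on the noise.

# Appendix: proofs

Throughout, $m$ is large and $C,c$ denote positive constants that do not depend on $m$. We use the following standard facts.

- **Hypercontractivity** (Nelson, 1973; Janson, 1997, Chapter 5). If $(X,X')$ is a centered Gaussian pair with equal variances and correlation $r$, then $\mathbb P(X\in A,X'\in A)\le\mathbb P(X\in A)^{2/(1+|r|)}$. A polynomial $F$ of degree at most 2 in Gaussian variables satisfies $\|F\|_4\le3\|F\|_2$.
- **Poincaré inequality** (Boucheron et al., 2013, Chapter 3). If $\xi\sim\mathcal N(0,\Sigma)$ and $F$ is $C^1$, then $\operatorname{Var}F(\xi)\le\|\Sigma\|_{\rm op}\,\mathbb E|\nabla F(\xi)|^2$.
- **Gaussian tails.** For $z=\Phi^{-1}(1-h)\ge1$, we have $\varphi(z)\le2zh$ and $z^2\le2\ln(1/h)$. Moreover $z^2\sim2\ln(1/h)$.

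## Appendix A. Covariance bounds

Let $B$ be a Brownian motion in $\mathbb R^m$ with covariance $\Gamma$, independent of $(Y,U)$. We take $Z=B(1)$ and $\sqrt{1-\ell}\,Z'=B(1-\ell)$. With $\mathcal F_t=\sigma(Y,U,B(u):u\le t)$, we may take $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F_{1-\ell}]$.

### Hermite expansions

A *marginal statistic* is a square-integrable family $\chi_i=\chi(Y_i,U_i,B_i(t_1),\dots,B_i(t_k))$. The function $\chi$ and the times may depend on $m$, but not on $i$. Let $\mathbb E_r$ and $\mathbb P_r$ refer to the model with $\rho_{12}=r$. Since the labels are independent, Mehler's formula gives
$$c_\chi(r):=\mathbb E_r[\chi_1\chi_2]=\sum_{q\ge0}e_q(\chi)\,r^q .$$
Here $e_q(\chi)\ge0$ is the squared norm of the Hermite component of degree $q$ of $\chi_1$, after averaging over $Y_1$. In particular $\sum_qe_q(\chi)\le\mathbb E\chi_1^2$. Thus
$$\operatorname{Var}\sum_i\chi_i=m\operatorname{Var}\chi_1+\mathcal C(\chi),\qquad \mathcal C(\chi)=\sum_{q\ge1}e_q(\chi)\sum_{i\ne j}\rho_{ij}^q.\tag{3}$$
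Bounding $|\rho_{ij}|^q$ by $\rho_{ij}^2$ for $q\ge2$ gives
$$\operatorname{Var}\Big(\frac1m\sum_i\chi_i\Big)\le(\gamma_1+\gamma_2)\,\mathbb E\chi_1^2.\tag{4}$$
Let $H_k$ be the orthonormal Hermite polynomials. Since $\mathbb E'H_k(Z_i)=(1-\ell)^{k/2}H_k(Z_i')$, any function $\chi_i$ of $(Y_i,W_i)$ satisfies
$$e_q(\mathbb E'\chi)\le e_q(\chi),\qquad e_q(\chi-\mathbb E'\chi)\le\min(1,q\ell)\,e_q(\chi).\tag{5}$$

### Windows

Write $\Psi_i=\psi_i(Z_i)$, where the function $\psi_i$ is determined by $(Y_i,U_i)$. As $P_i$ is monotone or unimodal in $Z_i$, the supremum norm and the total variation of $\psi_i$ are at most $C$. Concavity gives $\mathbb P(P_i\ge1-h\mid Y_i)\le h$. Hence $\psi_i$ vanishes outside a closed interval $I_i$, determined by $(Y_i,U_i)$, of the following form.

- In the one-sided model, $I_i=(-\infty,-z]$.
- In the two-sided models, $I_i$ contains $\zeta Y_i$ and has length at most $Ch(1+|U_i|)$. Indeed, in the copula model it is an interval of Gaussian measure at most $h$ around this point. In the Student model, $\zeta=-\theta$ and its length is $2F_0^{-1}((1+h)/2)|U_i|/\sqrt d$.

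Put $\delta_i(t)=\operatorname{dist}(B_i(t),I_i)/\ell$.

**Lemma 11 (Enlarged windows)** *For $t\in[1/2,1]$, $R\ge1$ and $r\in[-1,1]$,*
$$\mathbb P(\delta_1(t)\le R)\le\omega(R)h,\qquad \mathbb P_r(\delta_1(t)\vee\delta_2(t)\le R)\le\omega(R)h^2\kappa(|r|),$$
*where $\omega(R)=CR^2$ in the two-sided models and $\omega(R)=4e^{4R}$ in the one-sided model. In particular, $c_\Psi\le Ch^2\kappa$ on $[0,1]$.*

**Proof** In the two-sided models, condition on $(Y,U)$. The enlarged windows have lengths at most $Ch(R+|U_i|)$. The density of $B_1(t)$ is at most $C$, and that of $(B_1(t),B_2(t))$ is at most $C(1-r^2)^{-1/2}$. Since $\mathbb E|U_1||U_2|\le d$, the two probabilities are at most $CRh$ and $CR^2h^2(1-r^2)^{-1/2}$. The second is also bounded by the first.

In the one-sided model, $(\ln\Phi)'\le\varphi(z)/h\le2z$ on $[-z,\infty)$. Since $t\le1$,
$$\mathbb P(B_1(t)\le-z+R/z)\le2\Phi(-z+R/z)\le2e^{2R}h.$$
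Hypercontractivity gives the bound for pairs. ∎

**Lemma 12 (Sums of covariances)** *Let $\chi$ be a marginal statistic with $c_\chi\le\eta h^2\kappa$ on $[0,1]$. Then:*

1. *$\sum_{k\le q}e_k(\chi)\le C\eta h^2(2\Lambda)^q$ for all $q$;*
2. *$|\mathcal C(\chi)|\le C\eta N(\Delta_m+h\Lambda)$;*
3. *$\sum_{i\ne j}\rho_{ij}\,\mathbb E[\chi_i\chi_j]\le C\eta N\Delta_m$.*
4. *Assume that Condition 2 holds and that $\eta$ is bounded. Let $\chi'$ be a marginal statistic with $e_q(\chi')\le\lambda_{m,q}e_q(\chi)$, where $\lambda_{m,q}\in[0,1]$ tends to 0 for each fixed $q\ge1$. Then $\mathcal C(\chi')=o(N(1+\Delta_m))$.*

**Proof** Let $r_0=1/(2\Lambda)$ and $r_{ij}=|\rho_{ij}|\vee r_0$. As $\kappa(r_0)\le3$, Definition 1 gives
$$h^2\Big[\frac1{r_0}\sum_{i,j}\rho_{ij}+\sum_{i\ne j}\frac{\rho_{ij}^2}{r_{ij}^2}\,\kappa(r_{ij})\Big]\le CN\Delta_m.\tag{6}$$
The coefficients $e_q=e_q(\chi)$ are non-negative. Hence $\sum_{k\le q}e_k\le r_0^{-q}c_\chi(r_0)$, which is item 1. For the same reason,
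$$\sum_{q\ge k}e_q|\rho|^q\le(|\rho|/r)^k\,c_\chi(r)\qquad\text{when }|\rho|\le r\le1,\ r>0.\tag{7}$$
By item 1, the term $q=1$ of $\mathcal C(\chi)$ is at most $C\eta h^2\Lambda(\sum_{i,j}\rho_{ij}+m)$ in absolute value. The other terms are bounded by (7) with $k=2$ and $r=r_{ij}$. With (6), this proves item 2.

By (7) with $k=1$, the sum in item 3 is at most $e_0\sum_{i,j}\rho_{ij}+\sum_{i\ne j}\rho_{ij}^2c_\chi(r_{ij})/r_{ij}$, and (6) applies again.

For item 4 we may increase $a$ so that $a\ge1/2$. Let $\bar r=(1+a)/2$ in the two-sided models and $\bar r=2a/\Lambda$ in the one-sided model. Then $\kappa(\bar r)\le C$, so $e_q\le Ch^2\bar r^{-q}$, and $\vartheta=a/(\Lambda\bar r)$ is a constant less than 1. We split $\mathcal C(\chi')$ into three parts.

- The term $q=1$ is at most $C\lambda_{m,1}N(\Delta_m+h\Lambda)$ in absolute value.
- For $q\ge2$, the pairs with $\Lambda|\rho_{ij}|>a$ contribute at most $\sum c_\chi(|\rho_{ij}|)\le CN\Delta_m(a)$.
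- For the other pairs, $r_{ij}\le\bar r$, so $e_q|\rho_{ij}|^q\le Ch^2\vartheta^{q-2}\rho_{ij}^2/r_{ij}^2$ for $q\ge2$. They contribute at most $CN\Delta_m\sum_{q\ge2}\lambda_{m,q}\vartheta^{q-2}$.

The last series tends to 0 by dominated convergence. ∎

## Appendix B. Proofs of section 3

**Proof of Proposition 2** We have
$$\mathbb E\Psi_1=h\pi_m,\qquad \mathbb E\Psi_1^2=h\int_0^1K(x)^2g(1-hx)\,dx\sim vh.\tag{8}$$
The result follows from (3), Lemma 11 and Lemma 12(2). ∎

### The martingale

Let $\varphi_s$ be the $\mathcal N(0,s)$ density. The process
$$M_i(t)=\mathbb E[\Psi_i\mid\mathcal F_t]=(\psi_i*\varphi_{1-t})(B_i(t))$$
is a bounded continuous martingale on $[0,1]$. For $0<s\le1/\ell$, put $t(s)=1-\ell^2s$ and
$$w_i(s)=\ell\,(\psi_i*\varphi_{\ell^2s})'\big(B_i(t(s))\big).$$
By Itô's formula, the quadratic variation of $\sum_iM_i$ over $[1-\ell,1]$ is
$$V=\int_0^{1/\ell}w(s)^\top\Gamma\,w(s)\,ds .$$
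Likewise, for $s<s'$,
$$\int_s^{s'}\mathbb Ew_i(u)^2\,du=\mathbb EM_i(t(s))^2-\mathbb EM_i(t(s'))^2.\tag{9}$$
The semigroup property gives $\mathbb E[w_i(s)\mid\mathcal F_{t(s')}]=w_i(s')$.

The next lemma shows that the variance of $\Psi_i$ is created at values of $s$ of order 1.

**Lemma 13 (One coordinate)** *For $0<s\le1/\ell$:*

1. *$\mathbb E\Psi_1^2-\mathbb EM_1(t(s))^2\le Ch\sqrt s$ if $s\le1$;*
2. *$\mathbb EM_1(t(s))^2\le Ch/\sqrt s$;*
3. *$\mathbb Ew_1(s)^2\le Ch/s$.*

**Proof** Write $t=t(s)$.

*Proof of 1.* As $M_1(t)$ is the best predictor of $\Psi_1$ and $\psi_1$ is bounded, the left side is at most $C\,\mathbb E|\psi_1(B_1(1))-\psi_1(B_1(t))|$. The variation measure of $\psi_1$ has bounded mass and is carried by $I_1$. It therefore suffices to show that any given $x\in I_1$ lies between $B_1(t)$ and $B_1(1)$ with probability at most $Ch\sqrt s$.

Condition on the increment $B_1(1)-B_1(t)=\ell\sqrt s\,\xi$. Then $B_1(t)$ must fall in an interval of length $\ell\sqrt s|\xi|$ with endpoint $x$. In the two-sided models $\ell=h$, and the bound follows. In the one-sided model $x\le-z$, so the density of $B_1(t)$ on this interval is at most $C\varphi(z)e^{|\xi|}$. The bound then follows from $\ell\varphi(z)\le2h$.

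*Proof of 2.* Let $\tilde Z_1$ be a copy of $Z_1$, conditionally independent given $\mathcal F_t$. The two have correlation $t$, and $\mathbb EM_1(t)^2\le C\,\mathbb P(Z_1\in I_1,\tilde Z_1\in I_1)$. In the two-sided models this probability is at most $Ch^2/\sqrt{1-t}=Ch/\sqrt s$. In the one-sided model it is at most
$$h^{2/(1+t)}\le h\exp\big(-s\Lambda/(2z^2)\big)\le he^{-s/4}.$$

*Proof of 3.* By Jensen's inequality, $\mathbb Ew_1(s)^2$ is non-increasing in $s$. By (8) and (9), its integral is at most $Ch$. ∎

### A lower bound on the quadratic variation

**Lemma 14** *Assume that Condition 2 holds and that $\Delta_m$ is bounded. Fix $s>0$ and write $w=w(s)$. Then for every $\epsilon>0$,*
$$\mathbb P\big(w^\top\Gamma w\le\mathbb E|w|^2-\epsilon N\big)\to0.$$

**Proof** Fix an integer $n$ with $n^2\ge s$. We let $m\to\infty$ first and then $n\to\infty$. Call $R_{m,n}$ *negligible* if $\lim_n\limsup_m\mathbb P(|R_{m,n}|>\epsilon N)=0$ for all $\epsilon>0$. In this proof $C$ may depend on $s$ but not on $n$, and the symbols $O_P,o_P$ refer to fixed $n$.

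Let $t'=t(s+n^2)$, $\mathcal G=\mathcal F_{t'}$ and $\delta_i=\delta_i(t')$, and define the $\mathcal G$-measurable set
$$S=\{i:\delta_i\le n^3\}.$$
We can write
$$w_i=f_i\big(B_i(t')/\ell+n\xi_i\big),\qquad f_i=\psi_i(\ell\,\cdot)*\varphi_s',$$
where $\xi\sim\mathcal N(0,\Gamma)$ is independent of $\mathcal G$. Integrating $|\varphi_s''|$ and the tails of $|\varphi_s'|$ gives
$$|f_i'|\le C,\qquad |f_i(x)|\le C\exp\big(-\operatorname{dist}(x,I_i/\ell)^2/(2s)\big).$$
Put $a_i=\mathbb E[w_i^2\mid\mathcal G]^{1/2}$. Splitting according to whether $n|\xi_i|\ge\delta_i/2$, we get
$$a_i\le C\exp\big(-\delta_i^2/(16n^2)\big).\tag{10}$$

*Step 1: restriction to $S$.* Let $\chi_i=w_i\mathbf 1\{i\notin S\}$. By the conditional Cauchy–Schwarz inequality, (10) and Lemma 11, for $r\in[0,1]$,
$$c_\chi(r)\le C\sum_{k\ge n^3}e^{-k^2/(16n^2)}\,\mathbb P_r(k<\delta_1\vee\delta_2\le k+1)\le\eta_nh^2\kappa(r),$$
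where
$$\eta_n=C\sum_{k\ge n^3}e^{-kn/16}\,\omega(k+1)\to0\quad\text{as }n\to\infty$$
(we take $n>64$, so that the series converges). In the same way $\mathbb E\chi_1^2\le\eta_nh$. By Lemma 12(3), $\mathbb E[\chi^\top\Gamma\chi]\le C\eta_nN$. Hence the non-negative variable $\chi^\top\Gamma\chi$ is negligible.

Let $u=(w_i)_{i\in S}$ and let $\Gamma_S$ be the restriction of $\Gamma$ to $S$. The triangle inequality gives
$$(w^\top\Gamma w)^{1/2}\ge(u^\top\Gamma_Su)^{1/2}-(\chi^\top\Gamma\chi)^{1/2}.$$
Since $\mathbb E|w|^2\le CN$, it suffices to prove that $u^\top\Gamma_Su\ge\mathbb E|w|^2$ up to a negligible term.

*Step 2: truncation of the spectrum.* Let $\|\cdot\|_F$ be the Frobenius norm. By Lemma 11,
$$\mathbb E|S|\le\mathbb E\|\Gamma_S\|_F^2\le\omega(n^3)N(1+\Delta_m).\tag{11}$$
Let $A$ be obtained from $\Gamma_S$ by setting to zero the eigenvalues larger than $N^{1/8}$. This matrix is $\mathcal G$-measurable, and
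$$0\preceq A\preceq\Gamma_S,\qquad \|A\|_F\le\|\Gamma_S\|_F,\qquad \operatorname{tr}(\Gamma_S-A)\le N^{-1/8}\|\Gamma_S\|_F^2=o_P(N).$$
The gradient of $u^\top Au$ with respect to $(\xi_i)_{i\in S}$ has coordinates $2nf_i'\,(Au)_i$. Its norm is therefore at most $CnN^{1/8}|S|^{1/2}$. By the Poincaré inequality and (11),
$$\operatorname{Var}(u^\top Au\mid\mathcal G)\le C\|\Gamma_S\|_F\,n^2N^{1/4}|S|=O_P(N^{7/4}).$$
Consequently
$$u^\top\Gamma_Su\ge u^\top Au=\mathbb E[u^\top Au\mid\mathcal G]+o_P(N).$$

*Step 3: the conditional mean.* Given $\mathcal G$, expand $w_i=\sum_kp_{ik}H_k(\xi_i)$, so that $\sum_kp_{ik}^2=a_i^2\le C$. Then
$$\mathbb E[u^\top Au\mid\mathcal G]=\sum_{k\ge0}\ \sum_{i,j\in S}A_{ij}\rho_{ij}^k\,p_{ik}p_{jk}.$$
Each inner sum is non-negative by the Schur product theorem. We keep only those with $k>n$ and separate the diagonal. As $0\le A_{ii}\le1$, this gives
$$\mathbb E[u^\top Au\mid\mathcal G]\ge\sum_{i\in S}a_i^2-C\operatorname{tr}(\Gamma_S-A)-T_1-CT_2,$$
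where
$$T_1=\sum_{i=1}^m\sum_{k\le n}p_{ik}^2,\qquad T_2=\sum_{i\ne j\in S}|A_{ij}|\,|\rho_{ij}|^{n+1}.$$

For $T_1$, let $\lambda=1-1/(2n)$, so that $\lambda^n\ge1/2$. Conditioning on $\mathcal F_{t(s+n/2)}$ reveals a fraction $\lambda$ of the variance of $\xi_i$. Hence
$$\sum_{k\le n}p_{ik}^2\le2\sum_k\lambda^kp_{ik}^2=2\,\mathbb E[w_i(s+n/2)^2\mid\mathcal G].$$
Lemma 13(3) gives $\mathbb ET_1\le CN/n$, so $T_1$ is negligible.

For $T_2$, let $a$ be the constant of Condition 2. By Lemma 11,
$$\mathbb E\sum_{i\ne j\in S}\rho_{ij}^{2n+2}\le\omega(n^3)N\big((a/\Lambda)^{2n}\Delta_m+\Delta_m(a)\big).$$
Here $\Delta_m(a)\to0$, because $\Delta_m$ is bounded. The Cauchy–Schwarz inequality and (11) then give
$$\limsup_m\ \mathbb ET_2/N\le C\,\omega(n^3)\,\limsup_m\,(a/\Lambda)^n .$$
In the one-sided model the right side is 0. In the two-sided models it is at most $Cn^6a^n$ with $a<1$. So $T_2$ is negligible.

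*Step 4: the diagonal.* The marginal statistic $a_i^2\mathbf 1\{i\in S\}$ is bounded by $C\mathbf 1\{i\in S\}$. By (3) and Lemmas 11 and 12(2), its sum has variance at most $C\omega(n^3)N$. The mean of this sum is $\mathbb E|w|^2-m\mathbb E\chi_1^2\ge\mathbb E|w|^2-\eta_nN$. Thus $\sum_{i\in S}a_i^2\ge\mathbb E|w|^2$ up to a negligible term. With Steps 2 and 3, this is the bound required in Step 1. ∎

### Central limit theorems

**Proof of Proposition 3** By (3), (5) and Lemma 12(4),
$$\mathbb EV=N\,\mathbb EL_m^2=m\big(\mathbb E\Psi_1^2-\mathbb EM_1(1-\ell)^2\big)+o(N(1+\Delta_m)).$$
Lemma 13(2) with $s=1/\ell$ gives $\mathbb EM_1(1-\ell)^2\le Ch\sqrt\ell$. With (8), we obtain
$$\mathbb EV/N=\mathbb EL_m^2=v+o(1+\Delta_m).\tag{12}$$
This holds under Condition 2, whether or not $\Delta_m$ is bounded. Here it gives $\mathbb EV/N\to v$.

Fix $0<s_0<1<s_1$. For $s\in[s_0,s_1]$, the variable $N^{-1}\big(\mathbb E|w(s)|^2-w(s)^\top\Gamma w(s)\big)_+$ is bounded by $C/s_0$. It tends to 0 in probability by Lemma 14. By dominated convergence,
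$$\mathbb E\Big(\int_{s_0}^{s_1}\mathbb E|w(s)|^2\,ds-V\Big)_+=o(N).$$
By (8), (9) and Lemma 13, the integral is at least $N(v-C\sqrt{s_0}-C/\sqrt{s_1}+o(1))$. Letting $s_0\to0$ and $s_1\to\infty$ yields $\mathbb E(v-V/N)_+\to0$. Since $\mathbb EV/N\to v$, it follows that $V/N\to v$ in $L^1$.

Now stop the martingale $N^{-1/2}\sum_i(M_i(t)-M_i(1-\ell))$, $t\in[1-\ell,1]$, when its quadratic variation reaches $v+1$. Let $\tilde L$ be its final value and $\tilde V$ its final quadratic variation. The associated exponential martingale is bounded, so
$$\mathbb E'\exp(\mathrm ix\tilde L+x^2\tilde V/2)=1.$$
We have $\mathbb P(\tilde L\ne L_m)\to0$ and $\tilde V\to v$ in probability. Bounded convergence gives $\mathbb E'\exp(\mathrm ixL_m+x^2v/2)\to1$ in $L^1$. ∎

**Proof of Corollary 4** By (3), (5), Lemma 12(2) and Lemma 13(2),
$$N\operatorname{Var}(\mathbb E'\hat\pi_0)\le C(\sqrt\ell+\Delta_m+h\Lambda)\to0.$$
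Hence $\sqrt N(\hat\pi_0-\pi_m)=L_m+o_P(1)$, and Proposition 3 applies. ∎

## Appendix C. Proofs of section 4

### Expansion of the FDP

**Proof of Proposition 5** The function $f_m(t)=G(t)-\pi_mt/\alpha$ is concave and vanishes at 0. By Condition 1, there is a fixed $t_*\in(0,1)$ with $f_m(t_*)\ge c$, and $f_m(1)\le-c$. Thus $\tau_m$ is well defined, $\tau_m\to\tau^*\in(t_*,1)$, and
$$f_m(t)\ge c(\tau_m-t)\ \text{ on }[t_*,\tau_m],\qquad f_m(t)\le-c(t-\tau_m)\ \text{ on }[\tau_m,1].$$
By (4), $\operatorname{Var}\widehat{\mathbb G}(t)\le Cu_m^2$ for all $t$.

We first locate $\hat\tau$. Work on the event $|\hat\pi_0-\pi_m|\le Ru_m$, with $R\ge1$ fixed, and put $t_j=\min(1,\tau_m+ju_m)$. If $\widehat{\mathbb G}(t)\ge\hat\pi_0t/\alpha$ for some $t\in(t_j,t_{j+1}]$ with $j\ge0$, then monotonicity gives
$$(\widehat{\mathbb G}-G)(t_{j+1})\ge(cj-CR)u_m.$$
Let $j_0$ be large compared with $R$. By Chebyshev's inequality, the probability that this happens for some $j\ge j_0$ is at most $C\sum_{j\ge j_0}j^{-2}$. Similarly, $\hat\tau<t_{-j_0}$ implies $(\widehat{\mathbb G}-G)(t_{-j_0})\le-(cj_0-CR)u_m$, which has probability at most $C/j_0^2$. Hence $\hat\tau-\tau_m=O_P(u_m)$.

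Next let $\bar\nu(t)=\hat\nu(t)-\pi_0t$. By (4), $\operatorname{Var}\bar\nu(\tau_m)\le\gamma_1+\gamma_2$. Cover $[\tau_m-Ru_m,\tau_m+Ru_m]$ by a grid of mesh $\epsilon u_m$, which has a bounded number of points. At each grid point $t$, the centered variable $\bar\nu(t)-\bar\nu(\tau_m)$ has variance $O(u_m^3)$ by (4). Between grid points, the monotonicity of $\hat\nu$ bounds the additional error by $\epsilon u_m$. As $R$ and $\epsilon$ are arbitrary,
$$\bar\nu(\hat\tau)=\bar\nu(\tau_m)+o_P(u_m).$$

With probability tending to 1, we have $0<\hat\tau<1$ and $\hat\pi_0>0$, so that $\widehat{\mathbb G}(\hat\tau)=\hat\pi_0\hat\tau/\alpha$. On this event,
$$\mathrm{FDP}=\alpha_m\Big(1+\frac{\bar\nu(\hat\tau)}{\pi_0\hat\tau}\Big)\frac{\pi_m}{\hat\pi_0}.$$
A first-order expansion proves both assertions. ∎

### Asymptotic FDP

**Proof of Theorem 6** By (2) and Proposition 2, Proposition 5 applies with $u_m=\varepsilon_m$. Write
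$$\chi_i:=hJ_i=\mu_i-\Psi_i/\pi_m,\qquad \mu_i=\frac{h\,\mathbf 1\{Y_i=0,P_i\le\tau_m\}}{\pi_0\tau_m}.$$
Then $\mathrm{FDP}-\alpha_m=\alpha_mN^{-1}\sum_i\chi_i+o_P(\varepsilon_m)$ and $D_m=N^{-1}\sum_i\Pi\chi_i$.

We have $|\mu_i|\le Ch$ and $e_q(\chi)\le2e_q(\mu)+2e_q(\Psi)/\pi_m^2$. So $c_\mu$ and $c_\chi$ are at most $Ch^2\kappa$ on $[0,1]$. By Lemma 12(1) and the choice of $q_m$,
$$\mathbb E(\Pi\chi_1)^2\le Ch^2(2\Lambda)^{q_m}=o(h).\tag{13}$$
As $D_m$ is centered, (3) and Lemma 12(2) give
$$\mathbb ED_m^2\le C(\Delta_m+o(1))/N.$$
This proves the $L^2$ bound, and shows that $D=0$ when $\Delta=0$.

Define the centered marginal statistics
$$\chi^{(1)}=\mathbb E'(\chi-\Pi\chi),\qquad \chi^{(2)}=\mu-\mathbb E'\mu,\qquad \chi^{(3)}=\Pi\chi-\mathbb E'\Pi\chi .$$
Each has second moment $o(h)$, by (13), the bound $|\mu_i|\le Ch$ and $\mathbb E(\mathbb E'\Psi_1)^2\le Ch\sqrt\ell$. By (5), Lemma 12(4) applies to each of them. We take $\lambda_{m,q}=\mathbf 1\{q>q_m\}$ for the first, and $\lambda_{m,q}=\min(1,q\ell)$ for the other two. Therefore $N^{-1}\sum_i\chi_i^{(k)}=o_P(\varepsilon_m)$ for $k=1,2,3$. Since
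$$\chi=\mathbb E'\Pi\chi-(\Psi-\mathbb E'\Psi)/\pi_m+\chi^{(1)}+\chi^{(2)},$$
we obtain
$$\frac{\mathrm{FDP}-\alpha_m}{\varepsilon_m}=\alpha_m\frac{\mathbb E'D_m}{\varepsilon_m}-\frac{\alpha_m}{\pi_m}\frac{L_m}{\sqrt{1+\Delta_m}}+o_P(1),\qquad \frac{\mathbb E'D_m}{\varepsilon_m}=\frac{D_m}{\varepsilon_m}+o_P(1).$$

If $\Delta=\infty$, the term in $L_m$ tends to 0 by (12). If $\Delta<\infty$, we use the fact that $\mathbb E'D_m$ is $\mathcal F_{1-\ell}$-measurable. Proposition 3 gives
$$\mathbb E\exp\big(\mathrm iy\,\mathbb E'D_m/\varepsilon_m+\mathrm ixL_m\big)\to\mathbb E\big[e^{\mathrm iyD}\big]\,e^{-vx^2/2}.$$
The two terms thus converge jointly to independent limits. Finally, $\alpha_\infty^2v/\bar\pi_0^2=\sigma^2$. ∎

### Sharpness

**Proof of Proposition 8** For $q=1,2$,
$$\beta_q=\mathbb E[Z_1^q\mid Y_1=0,P_1\le\tau_m]-\frac{\mathbb E[\Psi_1Z_1^q]}{h\pi_m}.$$

*Proof of 1.* The first term is bounded. Given $Z_1\le-z$, the overshoot $-z-Z_1$ is stochastically smaller than an exponential variable with mean $1/z$. The ratio in the second term therefore equals $(-z)^q+O(z^{q-2})$. We conclude with $z^2\sim2\ln(1/h)$.

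*Proof of 2.* When $\Psi_1\ne0$, we have $|Z_1-\zeta Y_1|\le Ch(1+|U_1|)$. Moreover $\mathbb E[\Psi_1Y_1]=h(\pi_m-\pi_0)$. Hence $\mathbb E[\Psi_1Z_1^q]=h(\pi_m-\pi_0)\zeta^q+O(h^2)$. The first term vanishes for $q=1$ by symmetry, and is continuous in $\tau_m$ for $q=2$.

*Proof of 3.* In both models $\zeta=-\theta$ and $\bar\pi_0-\pi_0=(1-\pi_0)e^{-\theta^2/2}$ (Neuvial, 2010, Section 4.4). So $b_1\ne0$.

The function $t\mapsto\mathbb E[Z_1^2\mid Y_1=0,P_1\le t]$ is strictly decreasing and equals 1 at $t=1$. This is clear in the Gaussian case. In the Student case it holds because a null $P_1$ is a decreasing function of $Z_1^2/|W_1|^2$, which is independent of $|W_1|$. Distinct levels $\alpha$ give distinct values of $\tau^*$, so $b_2$ vanishes for at most one level.

Finally $b_2>0$ as soon as $\varpi\theta^2\le1$, that is, $(1-\pi_0)(\theta^2-1)e^{-\theta^2/2}\le\pi_0$. This holds for $\pi_0\ge1/3$, because $(\theta^2-1)e^{-\theta^2/2}\le2e^{-3/2}<1/2$.

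*Proof of 4.* Apply (3) to the part of $\Pi\chi$ of degree at least 3, where $\chi=hJ$. The diagonal contributes $o(N)$ by (13). Fix $a<1/2$. The pairs with $\Lambda|\rho_{ij}|>a$ contribute at most $CN\Delta_m(a)$. The others contribute at most $CaN\Delta_m$, by (6) and by (7) with $k=3$ and $r=r_0$. The constant does not depend on $a$, and we let $a\to0$. ∎

**Proof of Theorem 9** Tightness follows from Theorem 6. Consider a subsequence as in that theorem, with $\Delta>0$. The limit $D$ is centered, because $D_m/\varepsilon_m$ is centered and bounded in $L^2$. We show that $D$ is not almost surely 0.

By Proposition 8, $e_1(J)\ge\beta_1^2\ge c\Lambda$ and $e_2(J)\ge\beta_2^2/2\ge c\Lambda^2$. As $\kappa$ is bounded on $[0,a/\Lambda]$,
$$\mathbb E\big(D_m^{(2)}\big)^2=e_1(J)\gamma_1+e_2(J)\gamma_2\ge c\,\frac{\Delta_m-\Delta_m(a)}N\ge c'\varepsilon_m^2,$$
where the last step uses Condition 2 and $\Delta>0$. Suppose that $D=0$. Then $D_m/\varepsilon_m$ tends to 0 in probability and is bounded in $L^2$, so it tends to 0 in $L^{4/3}$. By the orthogonality of Hermite components, Hölder's inequality and hypercontractivity,
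$$\mathbb E\big(D_m^{(2)}\big)^2=\mathbb E\big[D_mD_m^{(2)}\big]\le3\,\|D_m\|_{4/3}\,\|D_m^{(2)}\|_2=o(\varepsilon_m^2).$$
This is a contradiction.

The limit in Theorem 6 is therefore never a point mass. It has a Gaussian component if $\Delta<\infty$, and it equals $\alpha_\infty D$ if $\Delta=\infty$. This proves item 1.

For item 2, sufficiency is Corollary 7. Conversely, suppose that (1) holds and that $\Delta_m$ does not tend to 0. Along a subsequence with $\Delta>0$, the variables $\sigma\xi/\sqrt{1+\Delta}+\alpha_\infty D$ and $\sigma\xi/\sqrt{1+\Delta}$ then have the same law. The characteristic function of the latter does not vanish, so $D=0$, which we have just excluded. ∎
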